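\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\B}{\mathscr B}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{An Order Barrier for Symmetric EDG and Other Hybrid Methods\\ for Distributed Poisson Control in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The embedded discontinuous Galerkin (EDG) method with traces of degree $k$ approximates fluxes only to order $k$. For the Poisson equation in the plane, we show that this is one case of a general order barrier. Consider any method on triangles or quadrilaterals with $n_v$ coupled unknowns per vertex and $n_e$ per edge, assembled from coercive, translation invariant element matrices. Assume that its elementwise flux and stabilization residual determine the unknowns up to a constant. If the matrices are symmetric, then its energy norm order on perturbed uniform meshes is at most $n_v+n_e$. More generally, if a method exceeds this order, then its transpose falls below it. Hence no discretize-then-optimize scheme in this class with the EDG unknowns has order $k+1$ for both the state and the dual state. Symmetry cannot be dropped: on convex polygons, a nonsymmetric optimize-then-discretize EDG method has order $k+1$ for both fluxes and $k+2$ for the control. We prove this for smooth solutions, for all $k\ge3$ on nearly equilateral triangulations and for large $k$ under any minimum angle condition.
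\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^2$ be a convex polygon with boundary $\Gamma$, and let $\gamma>0$. We study how accurately one can compute the minimizer of
\begin{equation}\label{cost}
J(u)=\tfrac12\|y-y_d\|_\Omega^2+\tfrac\gamma2\|u\|_\Omega^2,
\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
-\Delta y=f+u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma .
\end{equation}
The minimizer is characterized by \eqref{state} together with
\begin{equation}\label{dual}
-\Delta z=y_d-y\ \text{ in }\Omega,\qquad z=0\ \text{ on }\Gamma,\qquad z=\gamma u .
\end{equation}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} with traces of degree $k$ couple $k+1$ unknowns per edge and give fluxes of order $k+1$. EDG methods \cite{GCS} make the traces continuous, which leaves one unknown per vertex and $k-1$ per edge. The flux order then drops to $k$ \cite{CGSS}. Zhang, Zhang and Singler \cite{ZZS} analyzed EDG for \eqref{cost}--\eqref{state} and obtained order $k+1$ for $y,z,u$ and order $k$ for $\bm q,\bm p$. The optimal EDG methods of \cite{ZXZ,ZZS2} have flux order $k+1$, but they use traces of degree $k+1$. These works leave open whether a better local solver could recover the lost order without enlarging the global system.

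The closest negative result we know is MacNeal's theorem \cite{MacNeal}: a four-node membrane element with a symmetric stiffness matrix that passes the patch test locks in bending on trapezoids. We take from it the idea of confronting the patch test with symmetry. That theorem concerns one fixed set of nodal values. It can be circumvented by unsymmetric elements \cite{RL}, in particular with Trefftz trial functions \cite{CZLW,XSZ}.

We prove a barrier for every number of unknowns, with no assumption on what the unknowns represent or on how the element matrices are derived. The class of methods is defined in Section~\ref{sec:schemes}. In brief, the matrices are coercive and depend only on the cell, and the flux and stabilization residual on a cell determine its unknowns up to a constant. Order refers to the energy error on all small perturbations of a uniform mesh. With $n_v$ unknowns per vertex and $n_e$ per edge, we show in Section~\ref{sec:analysis} that
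\[
\text{order of a symmetric method}\ \le\ n_v+n_e .
\]
Lagrange, Hermite, EDG and HDG methods on triangles all attain this bound. Thus the order lost by EDG is exactly the price of its smaller symmetric system. A count of dimensions gives only the weaker bounds $(3(n_v+n_e)-1)/2$ on triangles and $2(n_v+n_e)-1$ on quadrilaterals.

The barrier follows from a statement about a method and its transpose, which is the pair that arises when one discretizes first and then optimizes. For the EDG unknowns on triangles, the conclusions within our class are as follows.
\begin{itemize}
\item For $k\le2$, no method has order $k+1$. For every $k$, no symmetric method has order $k+1$.
\item If the state equation has order $k+1$, then the transposed equation has order at most $k-1$.
\item For $k\ge3$ and nearly equilateral meshes, the pair of orders $(k+1,k-1)$ is attained.
\end{itemize}
The last statement is proved in Section~\ref{sec:nonsym} with a nonsymmetric EDG method. Applied to both \eqref{state} and \eqref{dual}, under an angle condition and for smooth solutions, that method gives
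\[
\|\bm q-\bm q_h\|_\Omega+\|\bm p-\bm p_h\|_\Omega=O(h^{k+1}),\qquad
\|y-y_h\|_\Omega+\|z-z_h\|_\Omega+\|u-u_h\|_\Omega=O(h^{k+2}).
\]

\section{Hybrid schemes for the optimal control problem}\label{sec:schemes}

\subsection{Notation}

We write $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$ for $L^2$ inner products, $\|\cdot\|_K$ and $\|\cdot\|_{\partial K}$ for their norms, and $|\cdot|_{s,K}$ for the $H^s$ seminorm. Polynomials of degree at most $m$ form the space $\cP^m$. The harmonic ones form $\cH_m$, which has dimension $2m+1$. We set $\tau_w\phi=\phi(w+\cdot)$ and denote the Legendre polynomials by $L_n$.

Fix a positively oriented basis $e_1,e_2$ of $\R^2$ and a small $\varepsilon>0$. It may be as small as we please. An \emph{admissible mesh} is obtained from the parallelogram mesh with vertices $\mathbb Ze_1+\mathbb Ze_2$ by moving each vertex less than $\varepsilon$ and then translating the whole mesh. Its \emph{cells} are either the resulting quadrilaterals, or the triangles obtained by cutting each quadrilateral along the diagonal corresponding to $e_2-e_1$. A \emph{patch} is a $2\times2$ block of quadrilaterals, so it has four or eight cells.

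\subsection{The formulation}

Each vertex carries an unknown in $\R^{n_v}$ and each edge an unknown in $\R^{n_e}$. Unknowns inside the cells, however many, are assumed to have been eliminated. Let $\Lambda_K$ be the space of unknowns on $\partial K$, and put
\[
r=n_v+n_e .
\]
Constants are represented by a vector $\one$. Its component is the same at all vertices, and its component on an edge depends only on that edge. We assume that $\one$ is nonzero on every closed edge, meaning an edge together with its endpoints.

An \emph{element} assigns to every cell $K$ a bilinear form $A_K$ on $\Lambda_K$, a linear flux map $Q_K:\Lambda_K\to[L^2(K)]^2$, and a linear map $S_K$ from $\Lambda_K$ to a Euclidean space. We call $S_K\lambda$ the stabilization residual, and $S_K=0$ is allowed. We require:
\begin{itemize}
\item[(A1)] $A_K$, $Q_K$, $S_K$ and $\one$ are invariant under translations.
\item[(A2)] $A_K(\one,\cdot)=A_K(\cdot,\one)=0$, and $A_K(\lambda,\lambda)>0$ for $\lambda\notin\R\one$.
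\item[(A3)] $Q_K\lambda=0$ and $S_K\lambda=0$ hold together if and only if $\lambda\in\R\one$.
\end{itemize}
We assume neither rotation invariance nor continuous dependence on $K$. A \emph{transpose} of the element is any element $(A_K^*,Q_K^*,S_K^*)$ with the same $\one$ and with $A_K^*(\lambda,\mu)=A_K(\mu,\lambda)$. A symmetric element is a transpose of itself.

Conforming and nonconforming finite elements, hybridized mixed methods, HDG, EDG, hybrid high-order methods \cite{DEL} and virtual elements \cite{VEM} have the form
\[
A_K(\lambda,\mu)=(Q_K\lambda,Q_K\mu)_K+S_K\lambda\cdot S_K\mu .
\]
For them, (A3) is the same condition as (A2). For the EDG method of \cite{CGSS,ZZS}, (A3) also holds with $S_K=0$, so our bounds apply to its flux alone. Indeed, $Q_K\lambda=0$ implies $\langle\lambda,\operatorname{curl}w\cdot\bm n\rangle_{\partial K}=0$ for all $w\in\cP^{k+1}$, and this forces $\lambda$ to be constant.

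An element \emph{passes the patch test of degree $m$} if, for every patch $P$ and every $\phi\in\cH_m$, there is a vector $\lambda$ of unknowns on $P$ with
\begin{equation}\label{patch}
Q_K\lambda=-\nabla\phi,\quad S_K\lambda=0\quad(K\subset P),\qquad \sum_{K\subset P}A_K(\lambda,\mu)=0
\end{equation}
for all $\mu$ that vanish on $\partial P$. The vector $\lambda$ is not prescribed. The \emph{order} of the element is the largest such $m$. Theorem~\ref{thm:lower} shows that the energy error cannot converge faster than this order.

The range of $Q_K$ must contain $\nabla\cH_m$, so
\begin{equation}\label{count}
2m\le3r-1\ \text{ on triangles},\qquad 2m\le4r-1\ \text{ on quadrilaterals}.
\end{equation}
For the EDG unknowns $r=k$, and \eqref{count} excludes order $k+1$ on triangles when $k\le2$.

For the lower bounds, let $\Omega$ be the parallelogram spanned by $e_1,e_2$ and let $1/h$ be an integer. Let $\Th$ be a mesh of $\Omega$ that is part of an admissible mesh scaled by $h$. The scaling leaves $A_K$ and $S_K$ unchanged, and $Q_K$ scales as a gradient. The Poisson equation with source $F$ is discretized by
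\begin{equation}\label{scheme}
\sum_KA_K(\lambda_h,\mu)=\sum_Kl_K(F)\cdot\mu,\qquad
\bm q_h|_K=Q_K\lambda_h+Q_K^0F,\qquad s_K=S_K\lambda_h+S_K^0F,
\end{equation}
for all $\mu$ that vanish on $\Gamma$. Boundary conditions may be imposed in any way. Of the source terms we ask only the natural scaling
\begin{equation}\label{source}
|l_K(F)|+\|Q_K^0F\|_K+|S_K^0F|\lesssim h\|F\|_K .
\end{equation}
The energy error is $\mathbb E_y=(\|\bm q-\bm q_h\|_\Omega^2+\sum_K|s_K|^2)^{1/2}$.

The discrete state equation is \eqref{scheme} with $F=f+u_h$, and $y_h$ is reconstructed cell by cell. If the discrete cost is minimized under this constraint, the Lagrange multiplier solves \eqref{scheme} with the transposed matrices and $F=y_d-y_h$. We assume \eqref{source} for this dual equation too, and denote its energy error by $\mathbb E_z$.

\section{Error Analysis}\label{sec:analysis}

Our main result is the following.

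\begin{theorem}\label{thm:main}
Let an element and one of its transposes satisfy {\rm(A1)--(A3)} and have orders $m$ and $m^*$. If $m\ge r+1$, then $m^*\le r-1$. In particular, a symmetric element has order at most $r=n_v+n_e$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let an element and one of its transposes have orders $m$ and $m^*$. There are smooth data $f,g,y_d$ and admissible meshes $\Th$ such that, for small $h$, all solutions of the discrete state and dual equations satisfy
\[
\mathbb E_y+h\|u-u_h\|_\Omega\gtrsim h^{m},\qquad \mathbb E_z+h\|y-y_h\|_\Omega\gtrsim h^{m^*}.
\]
\end{theorem}

On triangles, the symmetric bound is attained by HDG for $(n_v,n_e)=(0,r)$, by Lagrange elements and EDG for $(1,r-1)$, and by Hermite elements for $(3,r-3)$.

\subsection{Preliminary material}

We begin with two functional equations. The second is a matrix version of Pexider's equation. Put $\mathbb G=\mathbb Qe_1+\mathbb Qe_2$.

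\begin{lemma}\label{lem:split}
Let $F_j(x_j,x_j',x_{j+1})$, $j\in\mathbb Z/4$, be vector valued functions, where the eight variables range independently over nonempty sets. If $\sum_jF_j=0$, then there are functions $G_j$ with $F_j=G_j(x_j)-G_{j+1}(x_{j+1})$.
\end{lemma}

\begin{proof}
No term other than $F_j$ contains $x_j'$, and none contains both $x_j$ and $x_{j+1}$. Hence $F_j=G_j(x_j)+G_j'(x_{j+1})$. Each $G_j+G'_{j-1}$ is then constant, and the four constants sum to zero. Moving constants between $G_j$ and $G_j'$ makes all of them vanish.
\end{proof}

\begin{lemma}\label{lem:pexider}
For $i=1,2$ and $w$ near $e_i$, let $M_i(w)$ be a real upper triangular matrix with unit diagonal. Suppose
\begin{equation}\label{pex}
M_2(w_2)M_1(w_1)=M_1(w_1')M_2(w_2')\quad\text{whenever } w_1+w_2=w_1'+w_2' .
\end{equation}
Then there are commuting matrices $N_1,N_2,C_1,C_2$, with $N_j$ and $C_i-I$ strictly upper triangular, such that $M_i(w)=C_i\exp(w\cdot N)$ for all $w\in\mathbb G$ near $e_i$. Here $N=(N_1,N_2)$.
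\end{lemma}

\begin{proof}
Taking $w_i'=w_i$ shows that all values of $M_1$ commute with all values of $M_2$. For small $\delta$, \eqref{pex} gives
\[
t(\delta):=M_1(e_1)^{-1}M_1(e_1+\delta)=M_2(e_2+\delta)M_2(e_2)^{-1}.
\]
So $t(\delta)$ commutes with the values of both $M_1$ and $M_2$, and hence with $t(\delta')$. The identity $M_1(e_1+\delta)M_2(e_2+\delta')=M_1(e_1+\delta+\delta')M_2(e_2)$ gives $t(\delta)t(\delta')=t(\delta+\delta')$. Thus $\log t$, defined by a finite series, is additive near $0$. On $\mathbb G$ near $0$ it is therefore a linear map $\delta\cdot N$. Take $C_i=M_i(e_i)\exp(-e_i\cdot N)$.
\end{proof}

Next, let $\mathcal O_D$ be the $D$-dimensional space of odd complex polynomials of degree less than $2D$. For $i\ge0$ and a finite set $I$ of nonnegative integers, put
\[
o_D(i)=\#\{n\text{ odd}:i\le n<2D\},\qquad s_I(i)=\#\{n\in I:n\ge i\}.
\]
Define
\[
\mathcal K(i,j)=\sum_{n\text{ odd},\,n<2D}(n+\tfrac12)L_n^{(i)}(1)L_n^{(j)}(1).
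\]

\begin{lemma}\label{lem:minor}
If $|I|=|J|$, then $\det\mathcal K[I,J]\ne0$ if and only if $s_I\le o_D$ and $s_J\le o_D$.
\end{lemma}

\begin{proof}
We have $L_n^{(i)}(1)=\frac{(2i)!}{2^ii!}\binom{n+i}{2i}$. The binomial coefficient counts lattice paths with north and east steps from $(-2i,i)$ to $(0,n)$. Disjoint paths must join such points in increasing order. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV}, the minor of $\binom{n+i}{2i}$ with rows $i_1<i_2<\cdots$ and columns $n_1<n_2<\cdots$ equals the number of systems of disjoint paths. It is zero if $i_l>n_l$ for some $l$. Otherwise it is positive, because the paths that go first north and then east are disjoint.

All terms in the Cauchy--Binet expansion of $\det\mathcal K[I,J]$ are therefore nonnegative. Some term is positive exactly when the term with the $|I|$ largest odd $n<2D$ exists and is positive. This is the stated condition.
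\end{proof}

Let $b$ be a bilinear form on $V\times W$. Given lists of linear functionals on $V$ and $W$, stored as the columns of $Y$ and $Z$, we form the \emph{bordered matrix}. Row and column elimination gives
\begin{equation}\label{border}
\operatorname{rank}\begin{pmatrix}b&Y\\Z^T&0\end{pmatrix}
=\operatorname{rank}Y+\operatorname{rank}Z+\operatorname{rank}\big(b|_{\ker Y^T\times\ker Z^T}\big).
\end{equation}

\begin{lemma}\label{lem:rank}
On $\mathcal O_{D_1}^2\times\mathcal O_{D_2}^2$ let $b(v,w)=\int_{-1}^1(v_+w_+-v_-w_-)\,dt$. On each factor take a list of functionals that contains, for each order $i\ge0$, one of the following: nothing; the pair $v_+^{(i)}(1),\ v_-^{(i)}(1)$; or one mixed functional
\[
c\,\zeta^{-\varpi}v_+^{(i)}(1)+\bar c\,\zeta^{\varpi}v_-^{(i)}(1),\qquad c\ne0 .
\]
Here $c$ may differ between functionals, $\varpi=i+1$ in the first list, and $\varpi=i$ in the second. Suppose that, for every $i$, list $l$ has at most $2o_{D_l}(i)$ members of order at least $i$. Then the bordered matrix has full rank for all but finitely many $\zeta$ on the unit circle.
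\end{lemma}

\begin{proof}
Let $D=\max(D_1,D_2)$. The space $\mathcal O_{D_l}^2$ is cut out of $\mathcal O_D^2$ by the pairs of orders $2D_l+1,2D_l+3,\dots,2D-1$. Enlarging the space and adding these pairs preserves the hypothesis. It increases the rank, the number of rows and the number of columns by the same amount. So we may assume $D_1=D_2=D$.

Now $b$ is invertible, and we must show that $Z^Tb^{-1}Y$ has full rank. Shorten the longer list until this matrix is square. In doing so we may replace a pair by a mixed functional, which is a combination of its two members. It suffices to show that the determinant is a nonzero Laurent polynomial in $\zeta$.

Expand every mixed functional by multilinearity. A term of the expansion is specified by the sets $I_\pm$ of orders that act on $v_\pm$ and the sets $J_\pm$ of orders that act on $w_\pm$. The order of a pair belongs to both signs. The term vanishes unless $|I_+|=|J_+|$. In that case, apart from a power of $\zeta$ common to all terms, it is a nonzero constant times
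\[
\zeta^{-2W}\det\mathcal K[I_+,J_+]\det\mathcal K[I_-,J_-],\qquad
W=\sum_{i\ge0}s_{I_+}(i)+\sum_{i\ge1}s_{J_+}(i).
\]
Let $n_l(i)$ be the number of members of list $l$ of order at least $i$. By Lemma~\ref{lem:minor}, the term is nonzero exactly when
\begin{equation}\label{feasible}
n_1-o_D\le s_{I_+}\le o_D,\qquad n_2-o_D\le s_{J_+}\le o_D,\qquad s_{I_+}(0)=s_{J_+}(0).
\end{equation}

Such a term exists: go through each list by decreasing order and assign the signs $+,-,+,\dots$ in turn. This gives $s_{I_+}=\lceil n_1/2\rceil$ and $s_{J_+}=\lceil n_2/2\rceil$.

The possible functions $s_{I_+}$ and $s_{J_+}$ are those that vanish for large $i$ and drop by $0$ at an empty order, by $1$ at a pair, and by $0$ or $1$ at a mixed order. These rules and \eqref{feasible} are preserved under pointwise maxima. Hence one nonzero term has a pair $(s_{I_+},s_{J_+})$ that dominates all the others. It alone maximizes $W$, so it cannot cancel.
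\end{proof}

\subsection{Proof of Main Result}

In Steps 1--6 we assume that the element passes the patch test of degree $r+1$ and its transpose passes that of degree $r$, and we derive a contradiction. In these steps we write $m=r+1$ and $m^*=r$.

The two patch tests give a discrete Green identity with one bilinear form for each edge. The rank of this form is limited by the number of unknowns. We show that the form is a polynomial in the edge vector, and that its leading part is the boundary term of the exact Green identity. The rank of that term is too large.

\subsubsection{Step 1: Reduction to quadrilaterals}

For a triangular element, join the two triangles of each quadrilateral and eliminate the unknowns on the diagonal edge. The diagonal block is invertible by (A2), since a nonzero vector supported there is not a multiple of $\one$. Take the Schur complement as the new $A_K$, and compose $Q_K$ and $S_K$ with the elimination.

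Properties (A1)--(A3) are inherited, because multiples of $\one$ on the two triangles that agree on the closed diagonal are equal. The patch tests are inherited too, and Schur complements commute with transposition. So we assume from now on that the cells are quadrilaterals. By \eqref{count}, $r\ge2$. Hence $m\ge3$ and $m^*\ge2$.

\subsubsection{Step 2: A discrete Green identity}

Call a cell \emph{small} if each of its edges has the form $E=[x,x+w]$ with $|w-e_i|<\varepsilon/2$ for $i=1$ or $2$. A \emph{local solution} on $K$ is a pair $(\phi,\lambda)\in(\cH_m/\R)\times\Lambda_K$ with $Q_K\lambda=-\nabla\phi$ and $S_K\lambda=0$. For each $\phi$, such a $\lambda$ exists by the patch test, and it is unique modulo $\one$ by (A3). Put $\cS=(\cH_m/\R)\times\R$, and write $\lambda|_E$ for the unknowns on the closed edge $E$.

\begin{lemma}\label{lem:states}
To each local solution on a small cell $K$ one can attach a state $\sigma_x\in\cS$ at each vertex $x$, with the following properties.
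\begin{itemize}
\item[(a)] The map $(\phi,\lambda)\mapsto\sigma_x$ is a linear isomorphism onto $\cS$. Its first component is $\tau_x\phi$, and it sends $(0,\one)$ to $(0,1)$.
\item[(b)] The unknown at $x$ is $X\sigma_x$, for one fixed linear map $X:\cS\to\R^{n_v}$.
\item[(c)] On an edge $E=[x,x+w]$ with $w$ near $e_i$, both $\lambda|_E$ and $\sigma_{x+w}$ are linear functions of $\sigma_x$ that depend only on $w$. We write $\sigma_{x+w}=T_i(w)\sigma_x$.
\item[(d)] There are bilinear forms $J_i(w)$, with $J_i(w)((0,1),\cdot)=0$, such that
\[
A_K(\lambda,\mu)=\sum_{E=[x,x+w]\subset\partial K}\pm J_i(w)(\sigma_x,\mu|_E)\qquad\forall\mu\in\Lambda_K .
\]
The sign is $+$ when $w$ points counterclockwise along $\partial K$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the patches whose central vertex is $0$ and whose other vertices lie within $\varepsilon$ of their lattice points. Their cells $K_j$, $j\in\mathbb Z/4$, have counterclockwise vertices $0,x_j,x_j',x_{j+1}$, and the eight outer vertices vary independently. Put $E_j=[0,x_j]$. Every small cell occurs in such a patch once any chosen vertex is translated to $0$.

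On each closed edge choose a linear functional $\nu_E$ with $\nu_E(\one)=1$, in a translation invariant way. For a local solution on $K_j$, the number $\nu_{E_j}(\lambda)-\nu_{E_{j+1}}(\lambda)$ depends only on $K_j$ and $\phi$, and is linear in $\phi$. A solution of \eqref{patch} shows that these four numbers sum to zero. By Lemma~\ref{lem:split}, there are linear functionals $g_{0,E}$ of $\phi$ such that $\nu_E(\lambda)-g_{0,E}(\phi)$ is the same for both edges of $K_j$ at $0$. Define $g_{x,E}$ by translation, and set
\[
\sigma_x=\big(\tau_x\phi,\ \nu_E(\lambda)-g_{x,E}(\phi)\big).
\]
This gives (a). Using the same $E$ at both of its endpoints gives $T_i(w)$.

A solution of \eqref{patch} has the same state at $0$ in all four cells, and every state occurs in this way. Any $K_1$ and any $K_3$ lie in a common patch, so all these cells define the same map $X$. Each $K_2$ or $K_4$ shares a patch with some $K_1$. This proves (b). Similarly, any small cell to the left of $E$ and any small cell to its right lie in a common patch centered at $x$. This completes (c).

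The functional $A_K(\lambda,\cdot)$ depends only on $K$ and $\phi$. Denote its vertex and edge components by $F_{K,x}$ and $F_{K,E}$. By \eqref{patch}, $F_{K,E}=-F_{K',E}$ for all small $K$ to the left and $K'$ to the right of $E$. So $F_E:=F_{K,E}$ does not depend on the left cell $K$.

Also $\sum_jF_{K_j,0}=0$, and Lemma~\ref{lem:split} gives $F_{K_j,0}=G_{0,E_j}-G_{0,E_{j+1}}$. Define $G_{x,E}$ by translation. Then (d) holds with
\[
J_i(w)(\sigma_x,\mu|_E)=G_{x,E}(\phi)\cdot\mu_x+F_E(\phi)\cdot\mu_E-G_{x+w,E}(\phi)\cdot\mu_{x+w}. \qedhere
\]
\end{proof}

We record one consequence. Let $K$ be the unperturbed parallelogram, and suppose the state $\sigma$ at its vertex $0$ satisfies $T_i(e_i)\sigma=\sigma+c_i(0,1)$ for $i=1,2$. The unknowns on opposite edges then differ by $c_1\one$ or $c_2\one$, and (d) gives
\begin{equation}\label{energy}
A_K(\lambda,\lambda)=c_1J_2(e_2)(\sigma,\one)-c_2J_1(e_1)(\sigma,\one).
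\end{equation}

Lemma~\ref{lem:states} also applies to the transpose, whose objects we mark with a star. Define
\begin{equation}\label{defB}
\B_i(w)(\sigma_x,\sigma_x^*)=J_i(w)(\sigma_x,\lambda^*|_E)-J_i^*(w)(\sigma_x^*,\lambda|_E).
\end{equation}
By (c), this is a bilinear form on $\cS\times\cS^*$ that depends only on $w$. Since $A_K(\lambda,\lambda^*)=A_K^*(\lambda^*,\lambda)$, every small cell satisfies
\begin{equation}\label{green}
\sum_{E\subset\partial K}\pm\B_i(w)(\sigma_x,\sigma_x^*)=0 .
\end{equation}
This is an analogue of the multisymplectic conservation law of McLachlan and Stern \cite{MS} for HDG methods.

\subsubsection{Step 3: The maps $T_i$ are almost translations}

\begin{lemma}\label{lem:T}
One can identify $\cS$ with $\cH_m$ so that $(0,1)$ is the constant $1$ and
\begin{equation}\label{Tform}
T_i(w)\phi=\tau_w\phi+\kappa_i(\phi)\qquad(w\in\mathbb G\text{ near }e_i),
\end{equation}
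where $\kappa_i$ is a linear functional that vanishes on $\cH_{m-1}$. The same holds for $\cS^*$ and $\cH_{m^*}$.
\end{lemma}

\begin{proof}
The map $T_i(w)$ fixes $(0,1)$ and induces $\tau_w$ on $\cH_m/\R$. It is therefore triangular with unit diagonal in a basis ordered by degree. The two ways around a small cell give \eqref{pex}. By Lemma~\ref{lem:pexider}, $T_i(w)=C_i\exp(w\cdot N)$. Comparing the induced maps on $\cH_m/\R$ shows that
\[
N_j(\phi,c)=(\partial_j\phi,\ell_j(\phi)),\qquad C_i(\phi,c)=(\phi,c+\kappa_i(\phi))
\]
for some linear functionals $\ell_j,\kappa_i$. Commutativity gives $\ell_1(\partial_2\phi)=\ell_2(\partial_1\phi)$ and $(C_i-I)N_j=0$. Applied to the harmonic conjugate of $\phi$, the first identity reads $\ell_1(\partial_1\phi)+\ell_2(\partial_2\phi)=0$. Hence $N_1^2+N_2^2=0$.

Let $(\Phi\sigma)(x)$ be the second component of $\exp(x\cdot N)\sigma$. It is a polynomial of degree at most $m$, and $\Phi N_j=\partial_j\Phi$. So $\Phi$ maps $\cS$ into $\cH_m$, and $\Phi(0,1)=1$.

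Suppose $\ker\Phi\ne0$. This space is invariant under the commuting nilpotent maps $N_j$, so it contains some $\sigma=(\phi,c)\ne0$ with $N_1\sigma=N_2\sigma=0$. Then $\phi$ is linear and $c=(\Phi\sigma)(0)=0$. Since $m\ge2$, $\phi$ is a derivative of a member of $\cH_m$, so $\kappa_i(\phi)=0$ and $T_i(e_i)\sigma=\sigma$. By \eqref{energy} and (A2), the corresponding $\lambda$ lies in $\R\one$. Hence $\nabla\phi=0$ and $\sigma=0$, a contradiction.

The dimensions agree, so $\Phi$ is an isomorphism. It maps the sum of the ranges of the $N_j$ onto $\cH_{m-1}$, and \eqref{Tform} follows. We used only $m\ge2$, so the proof also covers the transpose.
\end{proof}

From now on we use these identifications, so that $C_i\phi=\phi+\kappa_i(\phi)$.

\subsubsection{Step 4: The leading part of $\B_1$}

Write $\phi_\eta=\phi(\eta\,\cdot)$. On an oriented segment, let $\partial_n$ be the derivative along the right-hand normal.

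\begin{lemma}\label{lem:B}
For $w\in\mathbb G$ near $e_1$, $\B_1(w)$ agrees with a polynomial in $w$. Denote this polynomial also by $\B_1$. There are real numbers $\alpha>0$ and $\beta$ such that, for all $w\ne0$, $\phi\in\cH_m$ and $\psi\in\cH_{m^*}$,
\begin{equation}\label{limit}
\lim_{\eta\to0}\B_1(w/\eta)(\phi_\eta,\psi_\eta)=\alpha\int_{[0,w]}(\psi\,\partial_n\phi-\phi\,\partial_n\psi)\,ds+\beta\,[\phi\psi]_0^w .
\end{equation}
\end{lemma}

\begin{proof}
On $(\cH_m\otimes\cH_{m^*})\times\R$ define
\[
M_i(w)(\xi,c)=\big((T_i(w)\otimes T_i^*(w))\xi,\ c+\B_i(w)\xi\big).
\]
These maps are triangular with unit diagonal in a common basis, and \eqref{green} gives \eqref{pex}. Put $\mathcal D_j=\partial_j\otimes I+I\otimes\partial_j$. By Lemma~\ref{lem:T}, the commuting matrices of Lemma~\ref{lem:pexider} have the form
\[
(\xi,c)\mapsto(\mathcal D_j\xi,\ \omega_j\xi),\qquad (\xi,c)\mapsto((C_i\otimes C_i^*)\xi,\ c+k_i\xi),
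\]
with bilinear forms $\omega_j$ and $k_i$. Therefore, with $\omega=(\omega_1,\omega_2)$,
\begin{equation}\label{Bpoly}
\B_i(w)(\phi,\psi)=\int_0^1w\cdot\omega(\tau_{tw}\phi,\tau_{tw}\psi)\,dt+k_i(\tau_w\phi,\tau_w\psi).
\end{equation}
This is a polynomial in $w$. Commutativity gives
\begin{equation}\label{closed}
\omega_1\mathcal D_2=\omega_2\mathcal D_1,\qquad k_i\mathcal D_j=\omega_j(C_i\otimes C_i^*-I).
\end{equation}

Let $x_1,x_2$ now denote the Cartesian coordinates. Apply the first identity to $x_1\otimes1$ and $x_2\otimes1$ to get $\omega(1,1)=0$. Applying it to $x_1x_2\otimes1$ and $(x_1^2-x_2^2)\otimes1$ gives real numbers $\alpha,\beta$ such that
\[
\omega(\phi,1)=\beta\nabla\phi+\alpha(-\partial_2\phi,\partial_1\phi)\qquad(\phi\in\cH_1).
\]
The same argument gives a formula for $\omega(1,\psi)$ with numbers $\alpha^*,\beta^*$. The choices $x_1\otimes x_1$ and $x_1\otimes x_2$ show that $\alpha^*=-\alpha$ and $\beta^*=\beta$. Since $m\ge3$, the map $C_i\otimes C_i^*$ fixes $\cH_2\otimes1$. So the second identity gives $k_i(\phi,1)=0$ for $\phi\in\cH_1$.

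Now insert
\[
(\tau_{tw/\eta}\phi_\eta)(x)=\phi(tw)+\eta\,x\cdot\nabla\phi(tw)+O(\eta^2)
\]
and the same expansion for $\psi$ into \eqref{Bpoly}. The term of order $\eta^{-1}$ vanishes, the term with $k_1$ tends to zero, and the term of order $\eta^0$ is \eqref{limit}.

Finally, let $\phi\in\cH_1$ be nonconstant. By \eqref{defB} and \eqref{Bpoly}, $J_i(e_i)(\phi,\one)=\B_i(e_i)(\phi,1)=e_i\cdot\omega(\phi,1)$. Then (A2) and \eqref{energy}, with $c_i=e_i\cdot\nabla\phi$, give
\[
0<A_K(\lambda,\lambda)=\alpha|\nabla\phi|^2\det(e_1,e_2).
\]
Hence $\alpha>0$.
\end{proof}

\subsubsection{Step 5: An upper bound for the rank}

Let $\rho_j$ and $\rho_j^*$ be the ranks of $X$ and $X^*$ on $\cH_j$. They are at most $n_v$. Moreover $\rho_0=\rho_0^*\in\{0,1\}$, and $\rho_0+n_e\ge1$ because $\one\ne0$.

The sequences $j-\rho_j$ and $j-\rho_j^*$ start below $n_e$ and increase by at most one at each step. They reach $n_e+1$ by $j=m$ and $n_e$ by $j=m^*$, respectively. Let $d$ and $d^*$ be the first indices with
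\begin{equation}\label{dd}
d-\rho_d=n_e+1,\qquad d^*-\rho^*_{d^*}=n_e .
\end{equation}
Minimality gives
\begin{equation}\label{polya}
\rho_d-\rho_{j-1}\le d-j\quad(1\le j\le d),\qquad
\rho^*_{d^*}-\rho^*_{j-1}\le d^*-j\quad(1\le j\le d^*).
\end{equation}

A functional on $\cH_d$ is a combination of derivatives at $0$. Choose a basis $\chi_1,\dots,\chi_{\rho_d}$ of the span of the components of $X|_{\cH_d}$ in echelon form. The lowest order parts $\chi_l^0$ are then linearly independent, and exactly $\rho_j$ of them have order at most $j$. Choose $\chi_l^*$ on $\cH_{d^*}$ in the same way.

Let $\mathsf M(w)$ be the matrix of $\B_1(w)$ on $\cH_d\times\cH_{d^*}$, bordered by the functionals $\chi_l,\ \chi_lT_1(w)$ and $\chi_l^*,\ \chi_l^*T_1^*(w)$. On the kernels of these functionals, the unknowns at both endpoints of the edge vanish. Each of the two terms in \eqref{defB} then has rank at most $n_e$. By \eqref{border} and \eqref{dd},
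\begin{equation}\label{upper}
\operatorname{rank}\mathsf M(w)\le2\rho_d+2\rho^*_{d^*}+2n_e=2\rho_d+2d^* .
\end{equation}
But $\mathsf M(w)$ has $2\rho_d+2d^*+1$ columns, so its columns are dependent.

For $w\in\mathbb G$ near $e_1$, the entries of $\mathsf M(w)$ are polynomials in $w$. These points are dense in a disc, so \eqref{upper} holds for the polynomial extension at every $w\in\R^2$.

If $\chi_l^0$ has order $j$, then \eqref{Tform} gives, as $\eta\to0$,
\[
\eta^{-j}\chi_l(\phi_\eta)\to\chi_l^0(\phi),\qquad
\eta^{-j}\chi_l(T_1(w/\eta)\phi_\eta)\to\chi_l^0(\tau_w\phi).
\]
Here we used $\kappa_1(\phi_\eta)\to0$, and $\chi_l(1)=0$ when $j>0$. After its rows and columns are rescaled, $\mathsf M(w/\eta)$ therefore converges to a matrix $\mathsf M^0(w)$. This is the matrix of \eqref{limit}, bordered by the lowest order functionals at both endpoints. Rank cannot increase in a limit, so the columns of $\mathsf M^0(w)$ are dependent for every $w\ne0$.

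\subsubsection{Step 6: The exact rank}

We show that the columns of $\mathsf M^0(w)$ are independent for some $w$. Identify $\R^2$ with $\mathbb C$, take $w=2\zeta$ with $|\zeta|=1$, and translate the edge to $[-\zeta,\zeta]$. Ranks do not change when we pass to complex valued harmonic polynomials, which we write as
\[
\phi(x)=\phi_+(x/\zeta)+\phi_-(\bar x/\bar\zeta).
\]
On the edge $x=t\zeta$ we have $\phi=\phi_+(t)+\phi_-(t)$ and $\partial_n\phi=-\mathrm i(\phi_+'(t)-\phi_-'(t))$.

A nonzero real functional of pure order $j\ge1$, placed at $\zeta$, has the form
\[
c\,\zeta^{-j}\phi_+^{(j)}(1)+\bar c\,\zeta^{j}\phi_-^{(j)}(1),
\]
with $c\ne0$ independent of $\zeta$. Two independent functionals of order $j$ may be replaced by the pair $\phi_\pm^{(j)}(1)$.

Split $\phi$ and $\psi$ into parts that are even and odd under $x\mapsto-x$. The form \eqref{limit} pairs only parts of opposite parity. A functional placed at both $\zeta$ and $-\zeta$ is equivalent to the same functional at $\zeta$ applied to each part separately. Hence $\mathsf M^0$ splits into two blocks.

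In the first block $\phi$ is even and $\psi$ is odd. Write $\phi=c_0+\phi_++\phi_-$, where $\phi_\pm$ are even and $\phi_\pm(1)=0$. Then $\phi_\pm'\in\mathcal O_{\lfloor d/2\rfloor}$ and $\psi_\pm\in\mathcal O_{\lceil d^*/2\rceil}$. Integration by parts turns \eqref{limit} into
\[
-2\mathrm i\alpha\int_{-1}^1(\phi_+'\psi_+-\phi_-'\psi_-)\,dt
+2c_0\big[(\beta+\mathrm i\alpha)\psi_+(1)+(\beta-\mathrm i\alpha)\psi_-(1)\big].
\]
There are two cases.
\begin{itemize}
\item If $\rho_0=0$, the row of $c_0$ is a mixed functional of order zero on $\psi$, because $\alpha\ne0$.
\item If $\rho_0=1$, the column of the functional $\phi(\zeta)=c_0$ has a single nonzero entry. We delete this column and the row of $c_0$, which does not affect the independence of the columns. The row $\psi(\zeta)$ is then a mixed functional of order zero.
\end{itemize}

Put $n=\rho_d-\rho_0$ and $n^*=\rho^*_{d^*}-\rho_0$. In both cases we obtain, up to scaling, a matrix of the kind in Lemma~\ref{lem:rank}. It has $n$ functionals on $(\phi_+',\phi_-')$ and $n^*+1$ on $(\psi_+,\psi_-)$.

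We check the hypothesis of that lemma using \eqref{polya}. For $0\le i<d$, the first list has at most $d-1-i\le2o_{\lfloor d/2\rfloor}(i)$ members of order at least $i$. For $0\le i\le d^*$, the second has at most $d^*-i\le2o_{\lceil d^*/2\rceil}(i)$. There are no members of higher order. So the first block has full rank for all but finitely many $\zeta$.

The second block is treated in the same way, with the roles of $\phi$ and $\psi$ exchanged and $\alpha$ replaced by $-\alpha$. In the two blocks, the number of rows minus the number of columns is
\[
2\lfloor d/2\rfloor+n^*+1-2\lceil d^*/2\rceil-n
\qquad\text{and}\qquad
2\lceil d/2\rceil+n^*-2\lfloor d^*/2\rfloor-n-1 .
\]
Both numbers are at least $(d-n)-(d^*-n^*)-1$, which is zero by \eqref{dd}. Full rank therefore means independent columns. This contradicts Step 5 and proves Theorem~\ref{thm:main}. \qed

\subsubsection{Step 7: Lower bounds for $\mathbb E_y$ and $\mathbb E_z$}

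Now $m$ and $m^*$ are again the orders. Choose a patch $P$ on which the test of degree $m+1$ fails. Let $\operatorname{res}(\lambda)$ be the vector of residuals of the last equations in \eqref{patch}, and put
\[
\delta(\phi)^2=\min_\lambda\Big(|\operatorname{res}(\lambda)|^2+\sum_{K\subset P}\big(\|Q_K\lambda+\nabla\phi\|_K^2+|S_K\lambda|^2\big)\Big).
\]
The quantity $\delta$ is a distance to a finite dimensional subspace. It is thus a nonzero seminorm on $\cH_{m+1}$ that vanishes on $\cH_m$. Choose a homogeneous $\phi$ of degree $m+1$ with $\delta(\phi)>0$. Then
\[
\delta(\phi(x_0+h\,\cdot))=h^{m+1}\delta(\phi)\qquad\text{for every }x_0 .
\]
Choose $P^*$ and $\phi^*$ for the transpose in the same way.

Take $\chi\in C_0^\infty(\Omega)$ equal to one on a disc $\Omega_0$. Set
\[
y=\phi,\quad z=\chi\phi^*,\quad u=z/\gamma,\qquad f=-u,\quad g=\phi|_\Gamma,\quad y_d=y-\Delta z .
\]
These functions satisfy \eqref{state}--\eqref{dual}. In $\Omega_0$ the discrete sources are $f+u_h=u_h-u$ and $y_d-y_h=y-y_h$.

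Start from the uniform mesh and move disjoint $3\times3$ blocks of vertices in $\Omega_0$. This gives an admissible mesh that contains at least $ch^{-2}$ disjoint translates of each of $hP$ and $hP^*$ inside $\Omega_0$. On a translate $P'$ of $hP$, equations \eqref{scheme} and \eqref{source} give
\[
h^{2m+2}\delta(\phi)^2\lesssim\|\bm q-\bm q_h\|_{P'}^2+\sum_{K\subset P'}|s_K|^2+h^2\|u-u_h\|_{P'}^2 .
\]
Summing over the translates proves the first bound in Theorem~\ref{thm:lower}. The translates of $hP^*$ give the second. \qed

\section{A Nonsymmetric EDG Method}\label{sec:nonsym}

We now show that Theorem~\ref{thm:main} is sharp for the EDG unknowns with $k\ge3$. The construction uses Trefftz trial functions with continuous test functions, as in \cite{CZLW,XSZ}, and a stabilization of the kind used in \cite{VEM,DEL}.

Let $\Th$ be a conforming triangulation of the convex polygon $\Omega$, with cell diameters $h_K\le h$. Let $\widetilde M_h$ be the space of continuous functions on the edges that have degree at most $k$ on each edge. Let $I_h$ be the interpolant into $\widetilde M_h$ that preserves vertex values and edge moments up to degree $k-2$. The method needs the condition
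\begin{equation}\label{C}
\langle\partial_n\phi,I_h\phi\rangle_{\partial K}>0\qquad\text{for all nonconstant }\phi\in\cH_{k+1}.
\end{equation}

Given a trace $\lambda$ and a source $F$, the local solver returns $w=\mathcal L_K(\lambda,F)\in\cP^{k+1}$ with
\begin{equation}\label{local}
(\Delta w+F,v)_K=0,\qquad\langle I_hw-\lambda,\partial_n\phi+c\rangle_{\partial K}=0
\end{equation}
for all $v\in\cP^{k-1}$, $\phi\in\cH_{k+1}/\R$ and $c\in\R$. This system is square, and \eqref{C} shows that it is uniquely solvable. Put $R\lambda=\mathcal L_K(\lambda,0)$.

For the Poisson problem with data $(F,g)$, we seek $\widehat y_h\in\widetilde M_h$, equal to $I_hg$ on $\Gamma$, such that $y_h|_K=\mathcal L_K(\widehat y_h,F)$ satisfies
\begin{equation}\label{global}
\sum_K\Big(\langle\partial_ny_h,\mu\rangle_{\partial K}+h_K^{-1}\langle\widehat y_h-I_hy_h,\ \mu-I_hR\mu\rangle_{\partial K}\Big)=0
\end{equation}
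for all $\mu\in\widetilde M_h$ that vanish on $\Gamma$. The global system has the unknowns and the sparsity pattern of the EDG method of degree $k$.

For the control problem, $y_h$ solves \eqref{global} with data $(f+u_h,g)$, $z_h$ solves it with data $(y_d-y_h,0)$, and $u_h=z_h/\gamma$. On each cell, $\bm q_h=-\nabla y_h$ and $\bm p_h=-\nabla z_h$.

\begin{theorem}\label{thm:upper}
There are an angle $\theta_0<\pi/3$ and, for each $\theta\in(0,\pi/3]$, an integer $k_0(\theta)\ge3$ with the following property. Suppose that $k\ge3$ and all mesh angles are at least $\theta_0$, or that $k\ge k_0(\theta)$ and all mesh angles are at least $\theta$. If $y,z\in H^{k+2}(\Omega)$ and $h$ is small enough, then the discrete optimality system has a unique solution, and
\begin{align*}
\|\bm q-\bm q_h\|_\Omega+\|\bm p-\bm p_h\|_\Omega&\lesssim h^{k+1}(|y|_{k+2,\Omega}+|z|_{k+2,\Omega}),\\
\|y-y_h\|_\Omega+\|z-z_h\|_\Omega+\|u-u_h\|_\Omega&\lesssim h^{k+2}(|y|_{k+2,\Omega}+|z|_{k+2,\Omega}).
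\end{align*}
The constants and the threshold for $h$ depend on $k$, $\gamma$, $\Omega$ and the angle bound.
\end{theorem}

\begin{lemma}\label{lem:C}
One can choose $\theta_0$ and $k_0(\theta)$ so that \eqref{C} holds in both cases of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
Scale $K\subset\mathbb C$ so that its longest edge has length $2$, and place its incenter at $0$. Let $\varrho$ be the inradius. Write $\phi=\operatorname{Re}G$ with $G(x)=Ax^{k+1}+Bx^k+\cdots$.

Parametrize an edge $E$ counterclockwise by $x_E+\zeta_Et$, $t\in[-1,1]$, and expand $G=\sum_ja_jL_j(t)$. With $l_j=2^{-j}\binom{2j}{j}$,
\[
a_{k+1}=A\zeta_E^{k+1}/l_{k+1},\qquad a_k=(B+(k+1)Ax_E)\zeta_E^k/l_k .
\]
We have $\phi-I_h\phi=(\operatorname{Re}a_{k+1})(L_{k+1}-L_{k-1})$ and $\partial_n\phi\,ds=d(\operatorname{Im}G)$. Integration by parts gives $\langle\partial_n\phi,I_h\phi-\phi\rangle_E=2\operatorname{Re}a_{k+1}\operatorname{Im}a_k$. Hence
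\begin{equation}\label{defect}
\langle\partial_n\phi,I_h\phi\rangle_{\partial K}\ge\|\nabla\phi\|_K^2-t_k|A|\big(|B|+(k+1)|A|\max_E|x_E|\big),\qquad t_k=\frac6{l_kl_{k+1}} .
\end{equation}
This proves \eqref{C} when $A=0$, so assume $A\ne0$.

Let $\Psi(w)=cw+x_*+O(1/w)$ map the exterior of the unit disc conformally onto the exterior of $K$. Here $c>0$ is the capacity of $K$. Also $x_*\in K$, since $x_*$ is a mean of boundary points. The rays from the incenter give
\[
\|\nabla\phi\|_K^2=\varrho\int_0^1s\int_{\partial K}|G'(sx)|^2\,|dx|\,ds .
\]
Apply Bessel's inequality on $|w|=1$ to the two leading Laurent coefficients of $G'(s\Psi)(\Psi')^{1/2}$. This yields
\begin{equation}\label{bessel}
\|\nabla\phi\|_K^2\ge2\pi\varrho\,c^{2k-1}\int_0^1\Big((k+1)^2c^2s^2|A|^2+k^2|B+(k+1)sx_*A|^2\Big)s^{2k-1}\,ds .
\end{equation}

Suppose all angles are at least $\theta$. Then $K$ contains the isosceles triangle with base $2$ and base angles $\theta$. The capacity $c_\theta$ of that triangle is strictly larger than the capacity $1/2$ of its base. By \eqref{bessel},
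\[
\|\nabla\phi\|_K^2\ge C_\theta^{-1}k^{-1}c_\theta^{2k}(|A|^2+|B|^2).
\]
The subtracted term in \eqref{defect} is at most $Ck^34^{-k}(|A|^2+|B|^2)$. So \eqref{C} holds for $k\ge k_0(\theta)$.

For the equilateral triangle, $x_*=0$ and $|x_E|=\varrho=1/\sqrt3$. Its capacity is $c=\sqrt3\,\Gamma(1/3)^3/(4\pi^2)\in(0.84,1)$, where $\Gamma(\cdot)$ is the gamma function \cite{PS}. We have $t_3=96/175<0.6\pi c^7$, and for $k\ge3$,
\[
\frac{t_{k+1}}{t_k}=\frac{(k+1)(k+2)}{(2k+1)(2k+3)}<c^2 .
\]
So $t_k<0.6\pi c^{2k+1}$ for all $k\ge3$. By \eqref{defect} and \eqref{bessel},
\[
\frac{\langle\partial_n\phi,I_h\phi\rangle_{\partial K}}{\pi c^{2k+1}}\ge0.4\varrho(k+1)|A|^2-0.6|A||B|+\varrho k|B|^2>0 .
\]
By continuity, some $\theta_0\in(\pi/4,\pi/3)$ works for the finitely many $k$ with $3\le k<k_0(\pi/4)$. It then works for all $k\ge3$.
\end{proof}

The element matrix of \eqref{global} is
\[
A_K(\lambda,\mu)=\langle\partial_nR\lambda,\mu\rangle_{\partial K}+h_K^{-1}\langle\lambda-I_hR\lambda,\mu-I_hR\mu\rangle_{\partial K}.
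\]
By \eqref{local}, $\langle\partial_nR\lambda,\lambda\rangle_{\partial K}=\langle\partial_nR\lambda,I_hR\lambda\rangle_{\partial K}$. Hence \eqref{C} implies (A2). Put $|\mu|_K=h_K^{-1/2}\min_{c\in\R}\|\mu-c\|_{\partial K}$. The allowed shapes form a compact set, so
\begin{equation}\label{stable}
\begin{gathered}
A_K(\lambda,\lambda)\gtrsim|\lambda|_K^2,\qquad |A_K(\lambda,\mu)|\lesssim|\lambda|_K|\mu|_K,\\
\|\nabla R\lambda\|_K+h_K^{-1/2}\|\lambda-R\lambda\|_{\partial K}\lesssim|\lambda|_K .
\end{gathered}
\end{equation}

For $\phi\in\cH_{k+1}$ we have $RI_h\phi=\phi$, and so $A_K(I_h\phi,\mu)=\langle\partial_n\phi,\mu\rangle_{\partial K}$. For $\psi\in\cH_{k-1}$, the function $\partial_n\psi$ has degree at most $k-2$ on each edge. Green's identity and \eqref{local} then give
\begin{equation}\label{adjoint}
A_K(\lambda,\psi)=\langle R\lambda,\partial_n\psi\rangle_{\partial K}=\langle I_hR\lambda,\partial_n\psi\rangle_{\partial K}=\langle\lambda,\partial_n\psi\rangle_{\partial K}.
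\end{equation}

Take $Q_K\lambda=-\nabla R\lambda$ and $S_K\lambda=h_K^{-1/2}(\lambda-I_hR\lambda)$ for both the element and its transpose. Near the equilateral lattice, these identities show that the two pass the patch tests of degrees $k+1$ and $k-1$. So the bound $m^*\le r-1$ in Theorem~\ref{thm:main} is attained for every $r=k\ge3$.

\begin{lemma}\label{lem:poisson}
Assume one of the angle conditions of Theorem~\ref{thm:upper}. Let $y\in H^{s+2}(\Omega)$ with $s\in\{0,k\}$. Then \eqref{global} with data $(-\Delta y,y|_\Gamma)$ has a unique solution, and
\[
\|y-y_h\|_\Omega+h\|\nabla(y-y_h)\|_\Omega\lesssim h^{s+2}|y|_{s+2,\Omega},
\]
where the gradient is taken cell by cell.
\end{lemma}

\begin{proof}
Unique solvability follows from \eqref{stable}. Put $\delta=y-\mathcal L_K(I_hy,-\Delta y)$ and $\epsilon=I_hy-\widehat y_h$, so that $y-y_h=\delta+R\epsilon$. The map $y\mapsto\delta$ is bounded on $H^2(K)$ and vanishes on $\cP^{k+1}$. By the Bramble--Hilbert lemma,
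\[
|\delta|_{j,K}\lesssim h_K^{s+2-j}|y|_{s+2,K}\qquad(j=0,1,2).
\]

For $\mu$ that vanish on $\Gamma$, we have $\sum_K\langle\partial_ny,\mu\rangle_{\partial K}=0$. Therefore
\[
\sum_KA_K(\epsilon,\mu)=\sum_K\mathcal R_K(\mu),\qquad
\mathcal R_K(\mu)=-\langle\partial_n\delta,\mu\rangle_{\partial K}+h_K^{-1}\langle I_h\delta,\mu-I_hR\mu\rangle_{\partial K}.
\]
For $\ell\in\cP^1$, \eqref{local} gives $\langle\partial_n\delta,\ell\rangle_{\partial K}=(\Delta\delta,\ell)_K+\langle I_h\delta,\partial_n\ell\rangle_{\partial K}=0$. Thus $\mathcal R_K(\ell)=0$, and
\[
|\mathcal R_K(\mu)|\lesssim h^{s+1}|y|_{s+2,K}\,|\mu-\ell|_K .
\]
Taking $\mu=\epsilon$ gives $(\sum_K|\epsilon|_K^2)^{1/2}\lesssim h^{s+1}|y|_{s+2,\Omega}$. With \eqref{stable}, this proves the gradient estimate.

Next, let $\Theta\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\Theta=R\epsilon$, and let $\ell$ be its linear interpolant on $K$. Integration by parts, \eqref{adjoint}, and the error equation with $\mu=I_h\Theta$ give
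\begin{align*}
\|R\epsilon\|_\Omega^2=\sum_K\Big(&(\nabla R\epsilon,\nabla(\Theta-\ell))_K-\langle R\epsilon-\epsilon,\partial_n(\Theta-\ell)\rangle_{\partial K}\\
&+A_K(\epsilon,\ell-I_h\Theta)+\mathcal R_K(I_h\Theta-\ell)\Big).
\end{align*}
The right side is $\lesssim h^{s+2}|y|_{s+2,\Omega}|\Theta|_{2,\Omega}$. Convexity gives $|\Theta|_{2,\Omega}\lesssim\|R\epsilon\|_\Omega$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cG$ and $\cG_h$ be the exact and discrete solution operators on $L^2(\Omega)$ with zero boundary data. Lemma~\ref{lem:poisson} with $s=0$ gives $\|\cG-\cG_h\|\lesssim h^2$ and $\|\nabla\cG_hF\|_\Omega\lesssim\|F\|_\Omega$. Since $\cG$ is self-adjoint, $I+\gamma^{-1}\cG^2\ge I$. So $I+\gamma^{-1}\cG_h^2$ has a uniformly bounded inverse for small $h$. Eliminating $z_h$ and $u_h$ leaves an equation for $y_h$ with this operator. This proves unique solvability.

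Let $\delta_y$ and $\delta_z$ be the errors of \eqref{global} with the exact sources $f+u$ and $y_d-y$. Then
\[
y-y_h=\delta_y+\gamma^{-1}\cG_h(z-z_h),\qquad z-z_h=\delta_z-\cG_h(y-y_h).
\]
It follows that $\|y-y_h\|_\Omega+\|z-z_h\|_\Omega\lesssim\|\delta_y\|_\Omega+\|\delta_z\|_\Omega$. Lemma~\ref{lem:poisson} with $s=k$ and the relation $u-u_h=(z-z_h)/\gamma$ give the second estimate. Taking gradients in the two identities gives the first.
\end{proof}

\section{Conclusions}

In two dimensions and under (A1)--(A3), a symmetric method has order at most $n_v+n_e$ on perturbed uniform meshes. Within this class, no local solver can repair the suboptimal fluxes in \cite{ZZS} while keeping both the unknowns and the symmetry. A discretize-then-optimize scheme can gain an order for the state only by losing one for the dual state. For $k\ge3$ and under an angle condition, a nonsymmetric optimize-then-discretize scheme recovers both fluxes with the same coupled unknowns.

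The barrier does not cover superconvergence on special meshes, matrices or fluxes that depend on neighboring cells, or error measures that violate (A3). We have not proved a counterpart in three dimensions, and our proof gives no explicit value for the angle $\theta_0$.

\end{document}
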